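# Exact Limits of Rotation and Creep in Planar Sliding Using Friction Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

The motions that a friction patch can impose on an object lying on a table are characterized without knowing the pressure at either contact. We assume quasi-static motion, isotropic Coulomb friction, a translating hand, and known centers of pressure. The pressure distributions are otherwise arbitrary and may vary in time. For a straight off-center stroke at constant normal force, we determine the reachable relative poses, apart from boundary cases, and give the supremum of the rotation in closed form. A straight off-center stroke can turn the object by more than half a revolution, but never by a full one, however the normal force is modulated. The constant $2\pi$ is optimal. If the normal force is constant and the patch can transmit more force than the table, the creep of the patch over the object is bounded independently of the length of the stroke, and the relative pose converges.

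## 1 Introduction

A finger that presses on a book and moves along a straight line both drags and turns it. If the finger were a pin, the book would swing around like a trailer and turn by less than half a revolution. A real finger touches over an area and must slip for the book to turn, so the contact also wanders over the cover. We call this displacement *creep*. How far can one stroke turn the object, and how far can the contact creep, if the pressure is known neither under the finger nor under the object?

For a point contact, unknown support pressure is a classical subject. Mason (1986) showed that the center of pressure decides the sense of rotation. The center of rotation is restricted by the bisector bound (see Mason, 2001) and by the bounds of Peshkin and Sanderson (1988) and Alexander and Maddocks (1993). The strongest result of this kind known to us is that of Huang et al. (2017), who compute exact bounds on the motion for a given center of pressure and use them to plan convergent pulls. Their contact is a single point that does not slip.

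Area contacts are usually described by limit surfaces (Goyal et al., 1991), approximated by ellipsoids (Howe and Cutkosky, 1996). Ghazaei Ardakani et al. (2019) coupled one ellipsoid for the hand with one for the table, and obtained a hybrid system with sticking, slipping, and pivoting modes. They estimate the rotation in a straight stroke from motion cones, and find by simulation the placements from which the patch runs off the object. Later work on top contacts plans paths along which the patch does not slip (Yi and Fazeli, 2023), or treats the contact as a sticking point without torque (Özcan et al., 2026).

The aim of this article is to find exact bounds, over all possibly time-varying pressure distributions, when both contacts have area and both slip. Under the assumptions of Section 2, one inequality describes the possible twists, and it can be integrated along a stroke. The outcome is simplest when the shift of the table's center of pressure under the load is neglected and the ratio $\kappa$ of table friction to hand friction is a constant below one. The patch then stays within a Cartesian oval on the object during a straight off-center stroke, and the supremum of the rotation is

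$$\pi+2\arcsin\kappa .$$

We also treat the shift, every value of $\kappa$, and the rotation along curved hand paths. Finally, we show that the half-turn bound of a pin holds for round fingers, but can fail for other patches even when the pressures are constant.

## 2 Modelling

We use the configuration of Ghazaei Ardakani et al. (2019), without the ellipsoidal approximation. A hand presses with a normal force $f_n>0$ on an object of weight $mg$. The assumptions are:

- The object is rigid and flat, and the patch lies on its top face.
- The hand translates. The center of pressure (COP) of the patch is a fixed point $h$ of the hand.
- The COP of the table contact is $c=o+s(h-o)$, where $o$ is the center of mass and $0\le s<1$.
- Friction is isotropic Coulomb friction, with uniform coefficients $\mu_{ho}$ at the hand and $\mu_{oe}$ at the table.
- Apart from their COPs, the pressure distributions are arbitrary, with bounded support, and may change in time.
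- The motion is quasi-static.

The model is rate independent, so we let the hand move at unit speed. Its velocity and the pose of the object are absolutely continuous, and equilibrium holds at almost every time.

### 2.1 Summary of nomenclature

For plane vectors, $y^\perp$ is $y$ turned by $\pi/2$, and $y\times y'=y^\perp\cdot y'$. On pose variables, the subscripts $0$ and $1$ mark initial and final values.

| Symbol | Meaning |
|---|---|
| $v=\dot h$ | unit velocity of the hand, constant in a *straight stroke* |
| $\theta$, $\omega=\dot\theta$ | orientation and angular velocity of the object |
| $r=h-o$ | position of the patch relative to the center of mass |
| $z=R(-\theta)r$ | the same position in the object frame |
| $x=r\cdot v$ | lead of the patch over the center of mass |
| $\psi$, $\phi$ | polar angle of $r$; angle in $[0,\pi]$ between $r$ and $v$ |
| $F_h$, $F_o$ | friction limits $\mu_{ho}f_n$ and $\mu_{oe}(mg+f_n)$ |
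| $\kappa$, $k$, $b$ | $F_o/F_h$, $\min(\kappa,1)$, and $\sqrt{\kappa^2-k^2}$ |
| $\Theta=\int\lvert\omega\rvert\,dt$ | total rotation of the object |
| $L=\int\lvert\dot z\rvert\,dt$ | total creep |
| $K=\int\lvert\dot v\rvert\,dt$ | total curvature of the hand path |

A straight stroke is *off-center* if $r_0\times v\neq0$.

### 2.2 Preliminaries

A contact is described by its friction limit $F$ and a probability measure $P$, whose mean $y_0$ is the COP. Let $W$ be the rigid field of sliding velocities. By Coulomb's law the transmitted traction is $F\tau\,dP$, where $|\tau|\le1$ and $\tau\cdot W=|W|$. The force $f=F\int\tau\,dP$ and the dissipated power $D=F\int|W|\,dP$ satisfy

$$|f|\le F,\qquad D\ge F\,|W(y_0)|. \tag{1}$$

The second inequality is Jensen's, since $W$ is affine.

An *isotropic ellipsoid* is a limit surface with matrix $F^{-2}\operatorname{diag}(1,1,a^{-2})$ at the COP. If $W$ has angular velocity $\Omega$, it gives

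$$D=F\sqrt{|W(y_0)|^2+a^2\Omega^2},\qquad Df=F^2\,W(y_0). \tag{2}$$

It also satisfies (1), so all upper bounds below apply to it.

The strict form of (1) is the only restriction on a rotating contact.

**Proposition 1.** *Let $W$ have nonzero angular velocity, and let $y_0$, $f$, $D$ satisfy (1) strictly. Then some smooth, compactly supported pressure density with COP $y_0$ produces $f$ and $D$. It depends smoothly on the data, and $W$ does not vanish on its support.*

*Proof.* For a vector $j$ with $|j|<1$, the Poisson kernel $\Pi_j(n)=(1-|j|^2)/(2\pi|n-j|^2)$ is a positive probability density on the unit circle with mean $j$. Put $j=f/F$ and $j'=FW(y_0)/D$. Draw $n$ from $\Pi_j$. Independently, draw $\lambda$ from a fixed smooth density supported in $[1/2,3/2]$ with mean one. The vector

$$Y=\lambda\,\frac DF\,\frac{\Pi_{j'}(n)}{\Pi_j(n)}\,n$$

has a smooth density whose support is compact and avoids the origin. Moreover,

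$$\mathbb E\,\frac{Y}{|Y|}=\frac fF,\qquad \mathbb E|Y|=\frac DF,\qquad \mathbb E\,Y=W(y_0).$$

The map $y\mapsto W(y)$ is an affine bijection, and the law of $W^{-1}(Y)$ is the required distribution. ∎

### 2.3 Force and velocity relations

The object slides on the table with the field $V(y)=\dot o+\omega(y-o)^\perp$. The hand slides on the object with the field $U=v-V$. Put $u=U(h)$ and $w=U(c)$. Then $V(c)=v-w$, $|\dot z|=|u|$, and

$$\dot r=u+\omega r^\perp,\qquad w=u+(1-s)\,\omega r^\perp=su+(1-s)\dot r. \tag{3}$$

Let $D_h$ and $D_o$ be the powers dissipated at the hand and at the table.

**Proposition 2.** *In equilibrium, both contacts transmit the same force $f$, and*

$$D_o+D_h=f\cdot v. \tag{4}$$

*When $\omega\ne0$, these two conditions imply equilibrium.*

*Proof.* Equality of the forces is the force balance. Given this, the power of the net wrench on the object is $\omega$ times the net moment. Since $V=v-U$, the same power equals

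$$F_h\int\tau_h\cdot V\,dP_h-F_o\int\tau_o\cdot V\,dP_o=f\cdot v-D_h-D_o.\qquad∎$$

### 2.4 Solution

We call a smooth motion *realizable* if it is the only motion from its initial pose under some pair of smooth, compactly supported pressure densities. The densities are to be given in advance, as smooth functions of time and of position relative to the COPs.

**Theorem 3.** *Every equilibrium satisfies*

$$\kappa\,|v-w|+|u|\le k. \tag{5}$$

*Conversely, for constant $\kappa$ and $s$, every smooth motion of the hand and object on a compact time interval that satisfies (5) strictly is realizable.*

*Proof.* By (1) and (4),

$$F_o|v-w|+F_h|u|\le D_o+D_h=f\cdot v\le\min(F_o,F_h)=kF_h .$$

For the converse, see Appendix A. ∎

For $u=0$ and $\kappa\le1$, inequality (5) reads $|V(c)|\le|V(h)|$. This is the bisector bound for a point contact.

## 3 Dynamical system

With unknown pressures, the dynamics is a differential inclusion. We first remove from it the distance travelled by the hand.

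**Proposition 4.** *Every equilibrium satisfies*

$$|u|+b\,|w\times v|\le k\,w\cdot v. \tag{6}$$

*Conversely, let $\kappa$ and $s$ be constant, and let $\sigma\mapsto(v,r,\theta)$ be a smooth path on a compact interval. Compute $u$ and $w$ from (3) using derivatives in $\sigma$. If (6) holds strictly, the path is realizable after a change of parameter.*

*Proof.* Since $k^2+b^2=\kappa^2$, the Cauchy–Schwarz inequality gives, for $\lambda>0$,

$$\kappa|v-\lambda w|\ge k(1-\lambda\,w\cdot v)+b\lambda\,|w\times v|. \tag{7}$$

Taking $\lambda=1$ and using (5) proves (6).

For the converse, we seek $\lambda>0$ with $\kappa|v-\lambda w|+\lambda|u|<k$. If $b=0$, the left side is $k-\lambda(k\,w\cdot v-|u|)+O(\lambda^2)$, so a small $\lambda$ works. If $b>0$, then $k=1$, and $\lambda=b/(b\,w\cdot v+|w\times v|)$ works because it gives equality in (7).

The suitable values of $\lambda$ form an interval, and each remains suitable for nearby $\sigma$. A partition of unity therefore gives a smooth choice $\lambda(\sigma)$. Set $dt=d\sigma/\lambda$, $\dot h=v$, and $o=h-r$, and apply Theorem 3. ∎

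Now let $r\neq0$. After a reflection we may assume $r\times v\ge0$. In components along $r$ and $r^\perp$, and with $\beta=|r|\dot\psi$, the relations (3) become

$$v=(\cos\phi,\sin\phi),\quad w=\big(u_1,\,(1-s)\beta+su_2\big),\quad \frac{d}{dt}\ln|r|=\frac{u_1}{|r|},\quad \omega=\dot\psi-\frac{u_2}{|r|}. \tag{8}$$

For $0<\phi<\pi$, let $E(\phi)$ be the set of $\eta\in\mathbb R^2$ such that (6) holds with $u=\eta$ and $\beta=1$. Call $\eta$ *strict* if the inequality is strict. Define

$$H(\phi,n)=\max_{\eta\in E(\phi)}n\cdot\eta,\qquad e=k(\cos\phi,\,s\sin\phi),\qquad \ell=k(1-s)\sin\phi,$$

$$\rho(\phi)=\frac{k\sin\phi}{\sqrt{1-k^2\cos^2\phi}},\qquad G(\phi)=\frac{1+\rho(\phi)}{1+s\rho(\phi)}. \tag{9}$$

We extend $G$ to $[0,\pi]$ by continuity.

**Proposition 5.** *The set $E(\phi)$ is compact and convex, and has strict points. For $\kappa\le1$ it is a filled ellipse, and for unit vectors $n$,*

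$$H(\phi,n)=\frac{\ell}{\sqrt{1-(e\times n)^2}-e\cdot n}. \tag{10}$$

*For every $\kappa$, the maximum of $1-\eta_2$ over $E(\phi)$ is $G(\phi)$.*

*Proof.* By (8), inequality (6) reads

$$|u|-e\cdot u+b\,|w\times v|\le\ell\beta. \tag{11}$$

The left side is convex in $u$, and $|e|<1$. Thus $E(\phi)$ is convex and compact. A strict point is $\eta=0$ if $\kappa\le1$, and $\eta=((1-s)\cot\phi,\,0)$ if $\kappa>1$.

Let $\lambda>0$ be the denominator in (10), so that $|e+\lambda n|=1$. For $\eta\in E(\phi)$ we have $\lambda\,n\cdot\eta\le|\eta|-e\cdot\eta\le\ell$. If $b=0$, equality holds at the boundary point in the direction $e+\lambda n$, which proves (10).

Taking $n=(0,-1)$ gives $1-\eta_2\le G(\phi)$ for every $\kappa$, and this is attained if $\kappa\le1$. If $\kappa>1$, take $\eta=\frac{1-s}{1+s}(\cot\phi,-1)$. Then $w=|\eta|v$, so $\eta\in E(\phi)$, and $1-\eta_2=2/(1+s)=G(\phi)$. ∎

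**Proposition 6.** *Consider an equilibrium with $r\ne0$. If $r\times v=0$, then $\omega=0$. If $r\times v>0$, then $\omega\ge0$, $\dot\psi\ge0$, and*

$$\frac{d}{dt}\ln|r|=\eta_1\dot\psi,\qquad \dot\theta=(1-\eta_2)\dot\psi\qquad\text{for some }\eta\in E(\phi). \tag{12}$$

*Conversely, for constant $\kappa$ and $s$, a smooth path on a compact interval that obeys (12), with $r\times v>0$, $\dot\psi>0$, and strict $\eta$, is realizable after a change of parameter.*

*Proof.* Inequality (5) implies $|v-w|+|u|\le1$. By (3), $|v-(1-s)\omega r^\perp|\le1$, that is,

$$(1-s)\,\omega^2|r|^2\le2\omega\;r\times v .$$

This proves the claims about $\omega$. If $r\times v>0$, then (11) gives $(1-|e|)|u|\le\ell\beta$. Hence either $\beta=0$ and $u=0$, or $\beta>0$ and $u/\beta\in E(\phi)$. In both cases (8) gives (12). The converse follows from Proposition 4. ∎

The sign rule for $\omega$ is the analogue for patches of the rule of Mason (1986).

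### 3.1 Effect of normal forces

The normal force enters only through $\kappa$ and $s$. For a thin object, the balance of tilting moments gives

$$s=\frac{f_n}{mg+f_n}, \tag{13}$$

as in Özcan et al. (2026). Ghazaei Ardakani et al. (2019) fit an empirical function of $f_n$ instead, and $s=0$ neglects the shift. We keep $s$ free to cover all three choices. The necessary conditions above hold at each instant, so they remain valid when the normal force varies.

## 4 Properties of the solution

For two given ellipsoids and all hand twists, the pivot points lie on a conic (Ghazaei Ardakani et al., 2019). A different conic appears when the hand velocity is given and the pressures are not.

**Theorem 7.** *Let $\kappa\le1$ and $r\times v>0$. If $\omega\ne0$, the pivot point $p$, defined by $U(p)=0$, satisfies*

$$|p-h|\le\kappa\,(p-c)\times v .$$

*This is the filled conic with focus $h$ and eccentricity $\kappa$ whose directrix passes through $c$ along $v$. Each interior point is the pivot point for some pair of smooth pressure densities.*

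*Proof.* We have $u=\omega(p-h)^\perp$ and $w=\omega(p-c)^\perp$, and $\omega>0$ by Proposition 6. The inequality is therefore (6). For an interior point, scale the twist as in Proposition 4 and apply the construction of Appendix A at one instant. ∎

The next result shows that the patch can creep only by gaining lead over the center of mass.

**Theorem 8.** *In a straight stroke, with any variation of the normal force,*

$$|\dot z|\le\gamma\,\dot x,\qquad \gamma=\frac{k(1-s)}{1-ks}\le1. \tag{14}$$

*(a) If the stroke is off-center, then $r$ never vanishes and $\phi$ never reaches $\pi$. If $\phi$ reaches $0$, it stays there.*

*(b) If $\gamma\le\bar\gamma<1$ throughout, then for a stroke of any length,*

$$L\le\frac{\bar\gamma}{1-\bar\gamma}\,\big(|r_0|-x_0\big). \tag{15}$$

*Proof.* By (6) and (3), $|u|\le k\,w\cdot v\le ks|u|+k(1-s)\dot x$, which is (14). Since $|r|=|z|$, the quantity $|r|+x$ is nondecreasing and $|r|-x$ is nonincreasing. This proves (a). For (b), combine $L\le\bar\gamma(x_1-x_0)$ with $x_1\le|z_1|\le|r_0|+L$. ∎

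We now determine the reachable poses. In a straight stroke with $r_0\times v>0$, we have $\dot\phi=-\dot\psi\le0$. The relative pose at the end is specified by $\phi_1$ and

$$\zeta=\Big(\ln\frac{|r_1|}{|r_0|},\ \ (\phi_0-\phi_1)-(\theta_1-\theta_0)\Big).$$

**Theorem 9.** *Consider straight strokes with constant $\kappa$ and $s$, starting from $r_0\times v>0$, and let $0<\phi_1<\phi_0$. Every motion that ends at the angle $\phi_1$ has $\zeta$ in the convex set*

$$\mathcal R=\Big\{\zeta:\ n\cdot\zeta\le\int_{\phi_1}^{\phi_0}H(\phi,n)\,d\phi\ \text{ for all unit }n\Big\}.$$

*The interior of $\mathcal R$ is nonempty, and each of its points is reached by a realizable stroke of some length.*

*Proof.* See Appendix B. ∎

When the shift of the COP is neglected and $\kappa\le1$, no integral is needed.

**Theorem 10.** *Let $s=0$, let $\kappa\le1$ be constant, and let $r_0\times v>0$. Every relative pose reached by a straight stroke satisfies*

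$$|z_1-z_0|\le\kappa\,(x_1-x_0),\qquad r_1\times v\ge0. \tag{16}$$

*Every relative pose that satisfies both inequalities strictly, with $\theta$ taken modulo $2\pi$, is reached by a realizable straight stroke.*

*Proof.* Necessity follows from Theorem 8. For sufficiency, join $(z_0,x_0)$ to $(z_1,x_1)$ by a line segment. Along it, $|z|+x$ increases from a positive value, and $|z|-x$ decreases to a positive value. Thus $|x|<|z|$ throughout. Put

$$r=xv-\sqrt{|z|^2-x^2}\;v^\perp,$$

and let $\theta$ be the continuous angle from $z$ to $r$. This is a smooth path between the two poses. Since $s=0$, we have $w=r'$, so $|u|=|z'|<\kappa x'=\kappa\,w\cdot v$. Proposition 4 applies. ∎

**Corollary 1.** *Under the assumptions of Theorem 10, the COP of the patch stays in the region*

$$|z-z_0|\le\kappa\,(|z|-x_0)$$

*of the object, and it can reach every point where the inequality is strict. For $\kappa<1$, the region is bounded by a Cartesian oval, and (15) is sharp with $\bar\gamma=\kappa$.*

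*Proof.* The inclusion follows from (16) and $x_1\le|z_1|$. A strict point has $z\ne0$, and it is reached by taking $x_1$ slightly below $|z|$. On the outward ray through $z_0$, the strict points extend to the distance $\kappa(|r_0|-x_0)/(1-\kappa)$ from $z_0$. ∎

For the rotation, we allow the hand path to be curved.

**Theorem 11.** *Consider a motion along which $r\ne0$.*

*(a) With any variation of the normal force, $\Theta\le2(\phi_0-\phi_1+K)$.*

*(b) If $\kappa$ and $s$ are constant, then*

$$\Theta\le\int_{\phi_1}^{\phi_0}G(\phi)\,d\phi+\frac{1+k}{1+sk}\,K. \tag{17}$$

*(c) Let $0<\phi_1<\phi_0<\pi$, and suppose that $K=0$ or $\phi_1<\pi/2<\phi_0$. Then the right side of (17) is the supremum of $|\theta_1-\theta_0|$ over realizable motions with these values of $\kappa$, $s$, $\phi_0$, $\phi_1$, and $K$.*

*Proof.* We claim that, at almost every time,

$$|\omega|\le G(\phi)\,\big(|\dot v|-\dot\phi\big). \tag{18}$$

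On the set of times where $\phi\in\{0,\pi\}$, we have $\omega=0$ and $\dot\phi=0$ almost everywhere. At other times, reflect so that $r\times v>0$. Propositions 5 and 6 give $0\le\omega\le G(\phi)\dot\psi$. The heading of the hand is $\alpha=\psi+\phi$, so $\dot\psi\le|\dot v|-\dot\phi$. This proves (18).

Since $\rho\le k$, we have $G\le G(\pi/2)=(1+k)/(1+sk)\le2$. Integrating (18) gives (a) and (b).

For (c), fix $\varepsilon>0$. Appendix B provides a smooth strict selection $\eta(\phi)$ on $[\phi_1,\phi_0]$ with $1-\eta_2>G-\varepsilon$. Put $\phi=\phi_0-\sigma$. Choose a smooth nondecreasing heading $\alpha(\sigma)$ that increases by $K$ in total and varies only where $|\phi-\pi/2|<\varepsilon$. Set $\psi=\alpha-\phi$, and define $|r|$ and $\theta$ by (12). This path is realizable by Proposition 6, and

$$\theta_1-\theta_0\ge\int(G-\varepsilon)(1+\alpha')\,d\sigma .$$

The integral tends to the right side of (17) as $\varepsilon\to0$. ∎

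**Corollary 2.** *Every straight off-center stroke has $\Theta<2\pi$, whatever its length and however the normal force varies. For constant $\kappa$ and $s$, the supremum over all such strokes and all pressure histories, of both $\Theta$ and $|\theta_1-\theta_0|$, is*

$$\Theta^*=\frac1{1+s}\left(\pi+2\arcsin k+2s\sqrt{\frac{1-k^2}{1-s^2k^2}}\;\arccos(sk)\right). \tag{19}$$

*In particular, $\Theta^*=\pi+2\arcsin k$ if $s=0$, and $\Theta^*=2\pi/(1+s)$ if $\kappa\ge1$.*

*Proof.* Theorems 8(a) and 11 give $\Theta\le2\phi_0<2\pi$ and $\Theta^*=\int_0^\pi G\,d\phi$. If $k=1$, then $G=2/(1+s)$. If $k<1$, write

$$(1+s)G=1+\rho+\frac{s(1-\rho^2)}{1+s\rho}.$$

The first two terms integrate to $\pi+2\arcsin k$. In the third, substitute $\cot\chi=\sqrt{1-k^2}\cot\phi$. This gives $\rho=k\sin\chi$ and $(1-\rho^2)\,d\phi=\sqrt{1-k^2}\,d\chi$. It remains to use

$$\int_0^\pi\frac{d\chi}{1+sk\sin\chi}=\frac{2\arccos(sk)}{\sqrt{1-s^2k^2}}.\qquad∎$$

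Since $G>1$ on $(0,\pi)$, the value $\Theta^*$ always exceeds $\pi$. Under (13), a light touch gives $\kappa>1$ and $s\to0$. The constant $2\pi$ is therefore optimal for every pair of friction coefficients.

The limiting motion for $s=0$ and $\kappa\ge1$ is easy to picture. The center of mass rests, and $\theta=2\psi$. The trace of the patch on the object is then the mirror image of its straight path over the table. As the hand passes by, $\psi$ advances by nearly $\pi$ and the object by nearly $2\pi$.

**Corollary 3.** *In an unending straight off-center stroke with constant $s$ and constant $\kappa<1$, the relative pose $(z,\theta)$ converges.*

*Proof.* Both $z$ and $\theta$ have finite total variation, by (15) and Corollary 2. ∎

## 5 Round and constant patches

A round finger obeys the rotation bound of a pin, even though it transmits torque and creeps.

**Theorem 12.** *Suppose that the pressure of the patch is rotationally symmetric about $h$ at all times, or that its limit surface is an isotropic ellipsoid. Then, for any pressure at the table and any variation of the normal force, every motion with $r\neq0$ satisfies*

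$$\Theta\le\phi_0-\phi_1+K .$$

*In the ellipsoidal case, Theorem 8 also holds with $k^2$ in place of $k$.*

*Proof.* We first show that if $u\ne0$, then $f$ is a positive multiple of $u$. For an ellipsoid this follows from (2). For a symmetric pressure, the law of $U$ under $P_h$ is rotationally symmetric about $u$, and so it has no atom at zero. By reflection, $f$ is parallel to $u$. Pair the values $U_\pm=u\pm y$, and let $\tau_\pm$ be their directions. Then

$$(\tau_++\tau_-)\cdot u=\tfrac12\big(|U_+|+|U_-|\big)(1+\tau_+\cdot\tau_-),$$

which is positive for almost every pair. Hence $f\cdot u>0$.

Next, (3), (4), and (1) give

$$(1-s)\,\omega\;r\times f=f\cdot(w-u)=\big[D_o-f\cdot(v-w)\big]+\big[D_h-f\cdot u\big]\ge0 .$$

So $\omega>0$ implies $u_2\ge0$, and then $\omega\le\dot\psi$ by (8). Thus (18) holds with $G$ replaced by one, which proves the rotation bound.

For an ellipsoid, (2) gives $F_h|u|\le kD_h$. Also,

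$$D_h=f\cdot v-D_o\le kF_h\big(1-|v-w|\big)\le kF_h\,w\cdot v .$$

Hence $|u|\le k^2\,w\cdot v$, and the proof of Theorem 8 applies with $k^2$. ∎

Without the symmetry, half a revolution can be exceeded even when nothing varies in time.

**Theorem 13.** *Let $s=0$ and $\kappa>1$. Let the table support the object at the single point $o$, and let the hand touch it at two equally loaded points $h\pm dv$. For all sufficiently small $d>0$, there is a straight stroke passing at unit distance from $o$ that turns the object by more than $\pi$.*

*Proof.* See Appendix C. ∎

## 6 Strategies for sliding

Ghazaei Ardakani et al. (2019) advise leaving a margin between the patch and the edge of the object. Theorem 8 says how large a margin suffices. Assume (13) and $\mu_{ho}>\mu_{oe}$, and let

$$f_T=\frac{\mu_{oe}\,mg}{\mu_{ho}-\mu_{oe}}$$

be the least normal force that can translate the object (Yi and Fazeli, 2023). For $f_n>f_T$, substitution in (14) gives $\gamma=f_T/f_n$. Consequently, keeping

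$$f_n\ge f_T\left(1+\frac{|r_0|(1-\cos\phi_0)}{\delta}\right)$$

limits the creep in a straight off-center stroke to $\delta$. Neither the length of the stroke nor the torsional friction of the patch enters this rule.

As an example, we take the simulation parameters of Ghazaei Ardakani et al. (2019). The box measures $15.6\times23.6$ cm and has a mass of 450 g, with $\mu_{oe}=0.2$ and $\mu_{ho}=0.8$. A patch of radius 2 cm starts at $z_0=(-3,7)$ cm, so its rim is 2.8 cm from the nearest edge. At $f_n=4$ N, we have $\kappa\approx0.526$, and their law for the shift gives $s\approx0.580$. With isotropic ellipsoids, Theorem 12 yields

$$L\le\frac{\kappa^2(1-s)}{1-\kappa^2}\cdot2|r_0|<2.5\text{ cm}.$$

The patch therefore stays on the box in a straight stroke of any direction and length.

For reorientation with the same $\kappa$ and $s$, formula (19) gives about $201^\circ$. A single straight off-center stroke cannot exceed this value with any shape of finger, and a round finger stays below $180^\circ$.

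## 7 Discussion

The upper bounds hold for constant and varying pressures alike. The proofs of sharpness for finite motions use pressures that vary in time, and we have not found the best rotation bound for constant pressures. Over all $\kappa$ and $s$, it lies in $(\pi,2\pi]$ by Theorem 13 and Corollary 2.

Unlike the bounds of Huang et al. (2017), ours do not use the outline of the support. At a given placement, known outlines may restrict the motion further. They cannot improve (19) if the hand may be placed arbitrarily close to the center of mass. The model has no length scale, so our densities can be shrunk together with $r_0$ until they fit in any given neighborhoods of $h$ and $o$.

Isotropy at the hand is essential. In the setting of Appendix C, take a single contact point whose friction law is elliptic, with a coefficient $\nu$ times smaller across the stroke than along it. Then $\omega$ minimizes $(1-\omega)^2+\omega^2x^2/\nu^2$, so $\omega=1/(1+x^2/\nu^2)$. A long stroke turns the object by nearly $\pi\nu$, which is more than a revolution when $\nu>2$.

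Our analysis does not cover a hand that rotates or moves its own COP, and the bounds have not been tested experimentally.

## 8 Conclusion

For a translating friction patch with isotropic Coulomb friction and known centers of pressure, inequality (5) describes the quasi-static twists up to boundary cases. Integrating it gives the poses reachable by a straight off-center stroke at constant normal force when the pressures are unknown and may vary. Such a stroke turns the object by less than one revolution, and by less than half a revolution if the finger is round. When the hand can transmit more force than the table, the total creep has an explicit bound, from which a safe normal force follows.

## A Proof of Theorem 3

We prove the converse statement. If $\omega=0$, then $w=u$, and $\kappa|v-u|+|u|\ge k$. Strictness in (5) therefore implies that $V$ and $U$ have nonzero angular velocity at all times.

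By strictness and compactness, there are smooth functions of time with

$$D_o>F_o|v-w|,\qquad D_h>F_h|u|,\qquad D_o+D_h<\min(F_o,F_h).$$

Put $f=(D_o+D_h)v$. Apply Proposition 1 to $(V,c,f,D_o)$ at the table and to $(U,h,f,D_h)$ at the hand. By Proposition 2, the given motion is in equilibrium under the resulting densities.

For uniqueness, fix these densities as functions of time and of position relative to the COPs. For a time $t$, a relative position $r$, and a rigid field $X$, define

$$\Phi(t,r;X)=F_o\int|X|\,dP_o+F_h\int|v-X|\,dP_h .$$

Every equilibrium field $V$ minimizes this convex function of $X$, which is the minimum power principle (Peshkin and Sanderson, 1989). Indeed, the tractions of that equilibrium give

$$\Phi(X)\ge F_o\int\tau_o\cdot X\,dP_o+F_h\int\tau_h\cdot(v-X)\,dP_h=f\cdot v=\Phi(V).$$

Along the given motion, $V$ and $U$ are bounded away from zero on the respective supports. Hence $\Phi$ is smooth nearby. Its second derivative in the direction of a rigid field $W$ is

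$$F_o\int\frac{(V\times W)^2}{|V|^3}\,dP_o+F_h\int\frac{(U\times W)^2}{|U|^3}\,dP_h .$$

Suppose this is zero. Then the polynomials $V\times W$ and $U\times W$ vanish on open sets, and so identically. Since $\omega\neq0$, we can write $W=\lambda V+W_0$ with $W_0$ constant. The field $V$ takes all values in the plane, so $V\times W_0\equiv0$ forces $W_0=0$. Then $U\times W=\lambda\,v\times V\equiv0$ forces $\lambda=0$.

The Hessian is thus positive definite. By convexity and the implicit function theorem, the minimizer is unique and smooth in $(t,r)$ near the given motion. Any motion from the same initial pose solves the same smooth differential equation, and hence coincides with the given one. ∎

## B Proof of Theorem 9

By (11), the sets $E(\phi)$ are uniformly bounded on $[\phi_1,\phi_0]$ and have a closed graph. Therefore $H(\cdot,n)$ is bounded and upper semicontinuous.

Consider a motion that ends at $\phi_1>0$. By Theorem 8(a), $r\times v>0$ throughout. Proposition 6 shows that $\phi$ is nonincreasing and that the running value of $\zeta$ satisfies

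$$n\cdot\dot\zeta\le-H(\phi,n)\,\dot\phi .$$

Integration gives $\zeta\in\mathcal R$.

For the converse, a *smooth strict selection* is a smooth function $\eta(\phi)$ on $[\phi_1,\phi_0]$ whose values are strict points of $E(\phi)$. Let $S$ be the set of integrals $\int_{\phi_1}^{\phi_0}\eta\,d\phi$ of such selections. Then $S\subset\mathcal R$, and every point of $S$ is reached by a realizable stroke, by Proposition 6. The set $S$ is convex. It is also open, because a small constant can be added to a selection.

Fix a unit vector $n$ and $\varepsilon>0$. The inequality defining $E(\phi)$ is convex and has a strict solution, so strict points are dense in $E(\phi)$. For each $\phi$, choose a strict point with $n\cdot\eta>H(\phi,n)-\varepsilon$. The same point keeps both properties at nearby angles, by continuity of (11) and upper semicontinuity of $H$. Both properties are preserved by convex combinations. A partition of unity thus gives a smooth strict selection with

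$$n\cdot\eta(\phi)>H(\phi,n)-\varepsilon\qquad\text{on }[\phi_1,\phi_0].$$

The case $n=(0,-1)$ is the selection used in Theorem 11.

It follows that the support function of $S$ is $\int H(\phi,n)\,d\phi$, so the closure of $S$ is $\mathcal R$. Since $S$ is nonempty, open, and convex, it is the interior of $\mathcal R$. ∎

## C Proof of Theorem 13

Since $|f|\le F_h<F_o$, the support point does not slide. Take $v=(1,0)$ and $r=(x,-1)$, so that $\dot x=1$. At a contact point with position $(\xi,-1)$ relative to $o$, the sliding speed is

$$N(\omega,\xi)=\sqrt{(1-\omega)^2+\omega^2\xi^2}.$$

Moment balance about $o$ says that zero is a subgradient of

$$\Psi(\omega)=\tfrac12N(\omega,x+d)+\tfrac12N(\omega,x-d).$$

Direct differentiation gives

$$N_\omega=\frac{\omega(1+\xi^2)-1}{N},\qquad N_{\omega\omega}=\frac{\xi^2}{N^3},\qquad N_{\xi\xi}=\frac{\omega^2(1-\omega)^2}{N^3}.$$

For $d>0$, the function $\Psi$ is strictly convex and has a unique minimizer $\omega_d(x)$, which is continuous in $x$. For $d=0$, the minimizer is $\omega_*(x)=1/(1+x^2)$, whose integral over $\mathbb R$ is $\pi$.

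Fix $x\ne0$. Near $\omega_*$ we have $\Psi'=N_\omega+\tfrac12d^2N_{\omega\xi\xi}+O(d^4)$, evaluated at $\xi=x$. Since $N_\omega=0$ at $\omega_*$, the implicit function theorem gives

$$\lim_{d\to0}\frac{\omega_d-\omega_*}{d^2}=-\frac{N_{\omega\xi\xi}}{2N_{\omega\omega}}=-\frac{\omega_*(1-\omega_*)(1-2\omega_*)}{x^2}=\frac{1-x^2}{(1+x^2)^3}.$$

For a uniform lower bound, evaluate $\Psi'$ at $\bar\omega=1/(1+x^2+d^2)$. The numerators of its two terms are $\pm2xd\bar\omega$. The positive one belongs to the larger $|\xi|$, and so has the larger denominator. Thus $\Psi'(\bar\omega)\le0$ and $\omega_d\ge\bar\omega$. Consequently,

$$\frac{\omega_d-\omega_*}{d^2}\ge-\frac1{(1+x^2)^2}.$$

Fatou's lemma now yields

$$\liminf_{d\to0}\frac1{d^2}\left(\int_{\mathbb R}\omega_d\,dx-\pi\right)\ge\int_{\mathbb R}\frac{1-x^2}{(1+x^2)^3}\,dx=\frac\pi4 .$$

For small $d$, the integral of $\omega_d$ over $\mathbb R$ therefore exceeds $\pi$. So does its integral over a sufficiently long finite stroke centered at $x=0$. ∎
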